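# A Polynomial-Time Approximation Scheme for Minimum Delay in Non-Identical Queues with Random Connectivities at Any Fixed Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ queues that are matched to $K$ identical servers in every time slot over random ON/OFF links. Each queue has its own Bernoulli arrival rate and its own link probability, and all arrivals and links are independent. Maximum Weighted Matching (MWM) is known to minimize delay when the queues are statistically identical. We treat non-identical queues. For every fixed $\varepsilon,\delta>0$, we give a randomized polynomial-time algorithm that, for any system with load at most $1-\varepsilon$, computes a policy whose mean delay is at most $1+\delta$ times the minimum over all causal policies. There is no restriction on $N$, on $K$, or on the ratios between the parameters of different queues. When a natural measure of system size exceeds a polynomial in $1/(\varepsilon\delta)$, the policy is itself a maximum weighted matching, with randomized weights that depend on the rank of a queue among similar queues. MWM with the usual queue length weights can lose a factor of order $1/\varepsilon$.

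## I. Introduction

The users of a wireless access network differ in how much traffic they offer and in how often they can reach a channel or a relay. A scheduler that aims at low delay must therefore weigh a long queue that is often connected against a short queue whose next opportunity may be far away. The classical optimality theorems for queues with random connectivities avoid this conflict by assuming that all queues have the same statistics.

Without that assumption, the problem is an average cost Markov decision problem on $\mathbb Z_+^N$ whose coordinates may move on very different time scales. In this paper we show that, with independent Bernoulli inputs and identical servers, it can be solved to any fixed relative accuracy in polynomial time at any fixed load.

### A. Related Work and Our Contributions

Tassiulas and Ephremides [2] proved that serving the Longest Connected Queue (LCQ) minimizes delay for one server and identical queues. Their theorem was extended to a server bank in [3], and to queues that may use several servers at once in [4], [5]. Our starting point is the work of Halabian, Lambadaris, Viniotis and Lung [1], who proved that MWM is delay-optimal for identical queues under matching constraints. They note that the non-i.i.d. case is open even for one server.

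For non-identical queues, Lott and Teneketzis [6] gave sufficient conditions for an index rule to be optimal. Other results concern a fixed system whose load tends to one [7], [8], or large deviations with many channels [9]. For one server at a fixed load, Neely [10], [11] obtained delay bounds that do not grow with $N$. These bounds depend on the load and on the smallest link probability, and they determine the delay only in order of magnitude.

The closest algorithmic work that we know is that of AmaniHamedani, Aouad and Saberi [12]. They give bi-criteria approximation schemes for matching cost and throughput in queues with abandonment, for a constant number of queues and for Euclidean networks. They also combine dynamic programming for some queues with static rules for others. We know of no earlier approximation scheme for delay in the model of [1], [2], even for $K=1$.

Our contributions concern the model of Section II with load at most $1-\varepsilon$. Let $R$ be the sum, over the queues, of the arrival rate divided by the probability of having at least one link.

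- If $R\ge(\varepsilon\delta)^{-c}$, where $c$ is an absolute constant, then a *ranked MWM* policy is within a factor $1+\delta$ of the minimum delay (Theorem 1).
- For fixed $\varepsilon$ and $\delta$ and every value of $R$, a policy within a factor $1+\delta$ of the minimum can be computed in randomized polynomial time (Theorem 2). It drops no packets and uses no extra capacity.
- Ordinary MWM can be worse than the optimum by a factor of order $1/\varepsilon$, for arbitrarily large $R$ (Proposition 1).

The constants are large, and the exponent of the running time in Theorem 2 depends on $\varepsilon$ and $\delta$.

Several ideas are borrowed. Relabeling queues with equal link statistics is the basis of the couplings in [1], [2]. Grouping queues appears in [10], and rank-dependent dynamics appear in Atlas models [14]. The concavity in Lemma 6 is due to Dughmi, Roughgarden and Yan [13], and the procedure of Lemma 3 is an ascending auction in the style of [15].

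Section II describes the model and Section III the ranked MWM policies. Section IV proves the main results, and Section V gives the example for MWM. The lemmas are proved in the appendices.

## II. Model Description

Time is slotted. There are $K$ servers and a set $\mathcal N=\{1,\dots,N\}$ of queues with unlimited buffers. In each slot, queue $n$ is linked to each server with probability $p_n>0$. At the end of slot $t$ it receives $A_n(t)\in\{0,1\}$ packets, with mean $\lambda_n>0$. All links and arrivals are independent. For a vector $y$ we write $y(S)=\sum_{n\in S}y_n$ and $|y|=\sum_n y_n$.

The *row* of a queue is the set of servers linked to it. A set of rows is *matchable* if distinct servers can be chosen from them. The matchable sets form a matroid, whose rank is the size of a maximum matching [16]. We use two standard consequences for distinct positive row weights. The matchable set of maximum weight consists of the rows that are not spanned by heavier rows. Deleting a row outside this set does not change it, and deleting a row inside it brings in at most one other row.

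### A. Server Assignment Policies

In each slot a policy sees the history and the current links. It chooses, possibly at random, a matchable set of non-empty queues, with indicator vector $D(t)$. The queue lengths satisfy
$$X(t)=X(t-1)-D(t)+A(t),\qquad X(0)=0 .$$
Write $\langle Y\rangle_T=T^{-1}\sum_{t<T}E\,Y(t)$. The *average backlog* of a policy $\pi$ is $J(\pi)=\limsup_T\langle|X|\rangle_T$, and $J^*=\inf_\pi J(\pi)$. By Little's law the mean delay is $J(\pi)/|\lambda|$, so we work with $J$.

Running times count arithmetic operations and draws of uniform random numbers. "Polynomial" means polynomial in $N$, $K$ and $\log(1/\min_n p_n)$.

### B. Load and Size

Let $f(S)$ be the expected rank of the rows of $S\subseteq\mathcal N$, and let $d_n=f(\{n\})=1-(1-p_n)^K$. A finite backlog requires $\lambda(S)\le f(S)$ for all $S$.

**Definition 1.** The *load* is at most $1-\varepsilon$ if $\lambda(S)\le(1-\varepsilon)f(S)$ for all $S$. The *size* of the system is $R=\sum_n\lambda_n/d_n$.

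We assume this load condition throughout. It implies $\lambda_n\le(1-\varepsilon)d_n$ and $|\lambda|\le(1-\varepsilon)K$.

Consider one queue with i.i.d. arrival batches $A$ of mean $a$, which is offered service independently with probability $s>a$ in each slot. The usual second moment identity gives its average backlog as
$$\frac{EA^2+a-2a^2}{2(s-a)}. \tag{1}$$
This is at most $a/(s-a)$ if $A$ is a sum of independent Bernoulli variables. Comparing queue $n$ with a queue that is served whenever it has a link, we obtain for every policy
$$\liminf_T\langle X_n\rangle_T\ \ge\ \ell_n:=\frac{\lambda_n(1-\lambda_n)}{d_n-\lambda_n}\ \ge\ \frac{\lambda_n}{d_n}. \tag{2}$$
In particular, $J^*\ge R$.

## III. Ranked MWM Server Assignment Policies

Fix $\varepsilon,\delta\in(0,1/2]$. The notation $O(\cdot)$ hides absolute constants only. It suffices to prove ratios $1+O(\delta)$ and then rescale $\delta$. Set
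$$r=\varepsilon^2/8,\qquad \mu=\delta\varepsilon r,\qquad \gamma=\mu\varepsilon/4,\qquad H=\lceil(\varepsilon\delta)^{-c_0}\rceil,$$
$$\omega=H^{-3},\qquad \beta=H^{-4},\qquad b=H^{-12},\qquad R_0=H^{c_1},$$
where $c_0$ and $c_1$ are sufficiently large absolute constants. In particular $H\ge\gamma^{-2}$, so $(1+\gamma)^{-H}$ is smaller than every fixed negative power of $H$ that we shall need.

### A. Rounding the Link Probabilities

The first lemma converts additive errors in capacity into relative errors. It holds for any link probabilities.

**Lemma 1.** For non-empty $S$,
$$f(S)\ge K\Big(1-\prod_{n\in S}(1-d_n/K)\Big)\qquad\text{and}\qquad \frac1{f(S)}\le\frac1K+\frac1{d(S)} .$$
Moreover, let $y,y'$ be the numbers $K,d(S)$ in either order, and let $0<s<1$. If $x\le y$ and $x\le f(S)+s^2y'$, then $(1-s)x\le f(S)$.

Let $\hat p_n$ be the largest power of $1-b$ that is at most $\min\{p_n,b^{-2}/K\}$. A policy can *thin* the links of queue $n$ to probability $\hat p_n$ by ignoring links at random. Hats denote quantities of the thinned system. Queues with the same $\hat p_n$ form a *class*.

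**Lemma 2.** We have $\hat d_n\ge(1-b)d_n$ and $\hat f(S)\ge f(S)-3bK$. The sum of $\hat d$ over the classes with $\hat d\le y$, each class counted once, is at most $b^{-3}\min\{1,2y\}$.

It follows that $\lambda_n\le(1-3\varepsilon/4)\hat d_n$ and $\sum_n\lambda_n/\hat d_n\le2R$.

### B. Ranked MWM Policy

**Definition 2.** A *ranked MWM policy* partitions each class into *blocks*. Each block has an ordered list of *seats*, no more numerous than its queues, and each seat $j$ has a fixed *offset* $\theta_j\ge0$. In each slot:

1. The $i$th longest queue of a block takes its $i$th seat, with ties broken by index. Queues without a seat are ignored.
2. Seat $j$ gets weight $\theta_j+\xi_j$, where the $\xi_j$ are fresh independent uniform variables on $[0,1]$.
3. A maximum weighted matching of the thinned links is used. A server matched to an empty queue idles.

The law of a seat's row does not depend on its occupant. Hence the sets of matched seats are i.i.d. over time and independent of the arrivals. The probability that a seat is matched is its *rate*. We apply $\hat d$ and $\hat f$ to sets of seats in the obvious way.

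**Definition 3.** Target rates $\sigma_j\ge0$ are *feasible* if the total $\hat d$ of all seats is at most $b^{-6}K$ and $\sigma(S)\le(1-b)\hat f(S)$ for every set $S$ of seats.

**Lemma 3.** There is a randomized procedure, with running time polynomial in $N,K,1/b$ and $\log(1/\phi)$, that either rejects given targets or returns offsets. With probability at least $1-\phi$, it does not reject feasible targets, and any offsets that it returns give each seat $j$ a rate of at least $\sigma_j$.

We take $\phi$ small enough that all calls succeed with probability at least $0.99$, and we condition on this event.

## IV. Approximating the Minimum Delay

### A. Outline of the Proof

We first bound the backlog of two kinds of blocks in terms of the rates of their seats (Section IV-B).

For large $R$, we read off seat rates from the time averages of a nearly optimal policy (Section IV-C). That policy may correlate the lengths of different queues, which fixed seat rates cannot imitate. Lemma 6 shows that such correlation gains almost no capacity. Only a bounded number of blocks need to be optimized, so suitable rates can be found by enumeration.

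For bounded $R$, we give priority to the queues that are rarely connected and use dynamic programming for the others (Section IV-D). The main step is Lemma 8, which bounds the price of this priority independently of the time scales present.

### B. Bundles and Profiles

A *bundle* is a block with one seat. To bundle a set of queues, we treat each class separately. A queue with $\lambda_n>b^4\hat d$ forms a bundle by itself, called a *single*. The other queues are packed greedily into bundles with total arrival rate in $[b^4\hat d,2b^4\hat d]$, leaving at most one bundle of smaller rate.

Let $\Lambda_B$ be the arrival rate of bundle $B$, and let $\Lambda_B^+=\max\{\Lambda_B,b^4\hat d_B\}$. The queues with $\hat d_n\le y$ have total arrival rate at most $2yR$. Lemma 2 therefore gives
$$\sum_B\Lambda_B^+\le\sum_B\Lambda_B+b,\qquad \sum_{B:\ \hat d_B\le y}\hat d_B\le2y\,(b^{-4}R+b^{-3}). \tag{3}$$

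The total content of a bundle evolves as one queue, so (1) applies. We use two targets.

- A *static* bundle has target $(1+\gamma)\Lambda_B^+$. If the target is met, its average backlog is at most $\Lambda_B/(\gamma b^4\hat d_B)\le b^{-5}\Lambda_B/\hat d_B$.
- A *privileged* bundle has target $(1-\beta)\hat d_B$. If the target is met, its average backlog is at most $(1+\delta)\ell(B)$. For a single this follows from $d_n-\lambda_n\ge\varepsilon d_n$, and otherwise from $\Lambda_B\le2b^4\hat d_B$.

**Lemma 4.** If any set of queues is bundled and all its bundles are static, then their targets are feasible.

We call the resulting policy the *static policy* of that set. It shows that $J^*<\infty$.

For finer control we use blocks with many seats. Consider a block $g$ with $\hat d=d$ and total arrival rate $\Lambda$, whose individual arrival rates are at most $\bar\lambda\le d$.

**Definition 4.** A *profile* of $g$ is a list of real pairs $(m_k,z_k)$, $1\le k\le H$, such that

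- **(P1)** $\omega\Lambda\le z_k\le\min\{2\Lambda,\,d\,m_k\}$ and $m_k\le\min\{|g|,\,b^{-5}\Lambda/d\}$;
- **(P2)** $z_1\ge(1+\gamma)\max\{\Lambda,\bar\lambda m_1\}$;
- **(P3)** $(1-\bar\lambda)z_{k+1}+\bar\lambda z_k\ge\bar\lambda m_k+\omega\Lambda$ for $k<H$.

Here $m_k$ is the intended number of queues with at least $k$ packets, and $z_k$ is the service reserved for them. Let $G$ be the least concave non-decreasing function on $[0,\infty)$ with $G(0)=0$ and $G(m_k)\ge z_k$ for all $k$. We give the block $\lceil\max_km_k\rceil$ seats, and the $j$th seat has target $G(j)-G(j-1)$.

**Lemma 5.** Suppose that $\Lambda\ge b^{19}K$ and $d\le b^{39}K$. If a ranked MWM policy meets the targets of a profile, then the average backlog of the block is at most
$$\sum_{k=1}^Hm_k+O(\omega)\frac{\Lambda}{d}+H^{O(1)} .$$

### C. Large Systems

Assume $R\ge R_0$. Call queue $n$ *slow* if $\hat d_n\le b^5K/R$, *fast* if $\hat d_n>K/(b^6R)$, and *medium* otherwise. Every queue that is not fast has $\hat d_n\le b^{39}K$.

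Split each medium class into *groups* by rounding $\lambda_n$ up to a multiple $\bar\lambda$ of $b^6\hat d$. In a group with $\hat d=d$,
$$0\le\bar\lambda-b^6d<\lambda_n\le\bar\lambda\le(1-2\varepsilon/3)d. \tag{4}$$
Since $\hat d\le K\hat p\le(1+b^{-2})\hat d$, the medium values of $\hat p$ lie within a factor $2b^{-13}$ of each other. Hence there are at most $b^{-2}$ medium classes and at most $b^{-8}$ groups.

A group is *large* if its arrival rate is at least $b^{19}K$. The fast queues and the groups that are not large together satisfy
$$\sum\lambda_n/\hat d_n\le2b^6R. \tag{5}$$

For a set $S_0$ of queues and a vector $u$ of non-negative integers indexed by groups, let $\hat f(S_0,u)$ be the expected rank of the thinned rows of $S_0$ together with $u_g$ further independent rows of the class of $g$, for each $g$. For real $u\ge0$, define $F(S_0,u)$ in the same way with independent Poisson$(u_g)$ numbers of rows.

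**Lemma 6.** The function $F(S_0,\cdot)$ is concave and non-decreasing. At integer points, $|F(S_0,u)-\hat f(S_0,u)|\le bK$.

**Definition 5.** A *plan* gives each large group either the label "static" or a profile with $m_k\in(b\Lambda/d)\mathbb Z$ and $z_k\in b\Lambda\mathbb Z$. Its *price* is the sum of $b^{-5}\Lambda/d$ over the groups labeled static and of $\sum_km_k$ over the other large groups.

A plan determines blocks and targets. Each group with a profile is a block. The slow queues are put into privileged bundles, and all remaining queues into static bundles. If the targets are met, then Section IV-B and (5) give
$$J\le\text{price}+(1+\delta)\ell(\text{slow})+O(\delta)R. \tag{6}$$
Here $c_1$ is chosen so that the terms $H^{O(1)}$ of Lemma 5 sum to at most $\delta R_0$.

**Lemma 7.** Some plan has feasible targets and price at most $(1+\delta)J^*-\ell(\text{slow})+20\delta R$.

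**Theorem 1.** There is an absolute constant $c$ with the following property. If the load is at most $1-\varepsilon$ and $R\ge(\varepsilon\delta)^{-c}$, then some ranked MWM policy has average backlog at most $(1+\delta)J^*$. It can be found, with probability at least $0.99$, in time $C(\varepsilon,\delta)$ times a polynomial of absolute degree.

*Proof.* By (P1), the number of plans is bounded by a function of $H$. Apply Lemma 3 to every plan, and keep the cheapest one that is not rejected. By Lemma 7, (6) and (2), its average backlog is at most $(1+O(\delta))J^*$. Finally, $R_0$ is polynomial in $1/(\varepsilon\delta)$. ∎

In particular, ranked MWM is asymptotically optimal as $R\to\infty$ even if the load tends to one, provided that $\varepsilon\ge R^{-1/(2c)}$.

### D. Systems of Arbitrary Size

Suppose that $\delta<R<R_0$, and let $\eta>0$ be a constant to be chosen. Call queue $n$ *rare* if $\hat d_n\le\eta$, and *frequent* otherwise. Bundle the rare queues. A slot is *blocked* if the seat of some rare bundle has a non-empty thinned row. In a blocked slot we serve the first such seat and nothing else.

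Slots are blocked independently of each other and of the inputs of the frequent queues. By (3), the blocking probability satisfies
$$q\le2\eta\,(b^{-4}R_0+b^{-3}). \tag{7}$$
If $q\le\beta$, every rare bundle receives at least the privileged rate.

Let $J_F$ be the minimum average backlog of the frequent queues alone, without blocking. A policy for the whole system induces a randomized policy for these queues. Hence (2) gives
$$J_F+\ell(\text{rare})\le J^*. \tag{8}$$
Let $V_T$ be the minimum of $E\sum_{t<T}|X(t)|$ for the frequent queues under blocking, starting empty.

**Lemma 8.** There is a constant $C$, depending on $\varepsilon$ and $\delta$ but not on $\eta$, such that $V_T\le T(J_F+Cq)$ for all $T$ whenever $q\le1/C$.

Using (7), fix $\eta=\eta(\varepsilon,\delta)$ so that $q\le\beta$ and $Cq\le\delta^2$.

**Lemma 9.** For fixed $\varepsilon$ and $\delta$, one can compute in polynomial time a policy for the frequent queues whose average backlog under blocking is at most $J_F+3\delta^2$.

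We can now prove the main result.

**Theorem 2.** Fix $\varepsilon,\delta\in(0,1/2]$. There is a randomized polynomial-time algorithm that takes any $N$, $K$, $(\lambda_n)$ and $(p_n)$ with load at most $1-\varepsilon$ and, with probability at least $0.99$, outputs a causal policy $\pi$ with
$$J(\pi)\le(1+\delta)J^* .$$
The policy takes polynomial time per slot.

*Proof.* If $R\ge R_0$, use the construction of Theorem 1.

If $\delta<R<R_0$, the construction above gives average backlog at most $J_F+3\delta^2+(1+\delta)\ell(\text{rare})$. By (8) and $J^*\ge R>\delta$, this is at most $(1+4\delta)J^*$.

If $R\le\delta$, keep all packets on one stack and serve the top packet whenever its queue has a link. A packet of queue $n$ needs $1/d_n$ slots of work on average, and work arrives at rate $R$. Its delay is at most the busy period started by itself and the packets that arrive with it. This period has mean at most $(1/d_n+R)/(1-R)$. Since $|\lambda|\le R$, Little's law gives $J\le R(1+R)/(1-R)\le(1+4\delta)J^*$. ∎

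### E. Extension to Every Load

The load assumption can be removed if the error is measured in throughput. Write $J^*(\lambda)$ for the optimum at arrival rates $\lambda$.

**Corollary 1.** Fix $\delta\in(0,1/2]$. For every $\lambda$ with $J^*(\lambda)<\infty$, one can compute in randomized polynomial time a policy for the rates $(1-\delta)\lambda$ whose average backlog is at most $J^*(\lambda)$.

*Proof.* The rates $(1-\delta)\lambda$ have load at most $1-\delta$. Add dummy packets to restore the rates $\lambda$, and run a policy for $\lambda$ that serves each queue in order of arrival and ignores which packets are dummies. Each packet present is real with probability $1-\delta$. Hence $J^*((1-\delta)\lambda)\le(1-\delta)J^*(\lambda)$. Now apply Theorem 2 with $\varepsilon=\delta$. ∎

## V. Comparison with MWM

**Proposition 1.** For every $\varepsilon\le1/16$, there are single-server systems with load at most $1-\varepsilon$ and arbitrarily large $R$ in which every MWM policy with queue length weights has $J\ge\frac1{20}\lfloor1/(16\varepsilon)\rfloor J^*$.

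*Proof.* Queue $0$ has $p_0=1/2$ and $\lambda_0=1/2-\varepsilon$. There are $m\ge1/\varepsilon$ further queues with $p_n=p=\varepsilon/(2m)$ and $\lambda_n=3p/4$. A set containing queue $0$ has $f(S)\ge1/2$, and any other set has $f(S)\ge|S|p(1-\varepsilon/2)$. The load condition follows. Giving queue $0$ the lowest priority and using (1), we get $J^*\le4m+1/\varepsilon\le5m$.

Let $j=\lfloor1/(16\varepsilon)\rfloor$. In isolation, queue $0$ is a birth-death chain whose stationary probabilities are all at most $4\varepsilon$. Hence under any policy $X_0<j$ at most a quarter of the time.

MWM serves queue $n\ne0$ only if it is linked and either queue $0$ is not linked or $X_n\ge X_0$. To carry the rate $3p/4$, it needs $X_n\ge X_0$ at least half of the time. Thus $X_n\ge j$ at least a quarter of the time, and $J\ge mj/4$. ∎

## VI. Conclusions

For non-identical queues with independent Bernoulli arrivals and links and identical servers, the minimum mean delay can be approached within any fixed factor above one in polynomial time, at any fixed load. In large systems a maximum weighted matching suffices, once queue length weights are replaced by suitable weights on ranks. Our proofs do not cover link probabilities that depend on the server, links that are correlated in time, or a relative delay guarantee in time polynomial in $1/\varepsilon$.

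## Appendix A: Proofs of Lemmas 1, 2 and 3

### A. Proof of Lemma 1

Match the rows greedily, one at a time. If $j$ servers are free, row $n$ finds one with probability $1-(1-p_n)^j\ge d_nj/K$, by concavity in $j$. So the expected number of servers left free is at most $K\prod_{n\in S}(1-d_n/K)$. This is the first bound. The second follows from $1-e^{-u}\ge u/(1+u)$.

For the last claim we may assume $x>0$. If $y'\le x/s$, then $f(S)\ge x-sx$. Otherwise $1/f(S)\le1/y+1/y'\le(1+s)/x$. ∎

### B. Proof of Lemma 2

If $p_n\le b^{-2}/K$, then $\hat p_n\ge(1-b)p_n$, and $d_n$ is concave in $p_n$. Otherwise $\hat d_n\ge1-e^{-1/b}\ge1-b$. This proves the first claim.

For the second, first lower to $b^{-2}/K$ all probabilities that exceed it. Let $S'$ be the affected rows of $S$, and let $j=\min\{|S'|,K\}$. The original rank is at most $\min\{K,\operatorname{rank}(S\setminus S')+j\}$. Match $S\setminus S'$ optimally and then add $j$ of the lowered rows greedily. While at least $bK$ servers are free, each attempt fails with probability at most $e^{-1/b}\le b$. The expected loss is therefore at most $2bK$. Rounding to a power of $1-b$ then deletes each edge of a maximum matching with probability at most $b$, which loses at most $bK$ more.

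Finally, $\hat d\le K\hat p\le b^{-2}$, and the values $K\hat p$ lie in a geometric progression of ratio $1-b$. Their sum is at most $b^{-3}$. If $\hat d\le y<1/2$, then $K\hat p\le\hat d/(1-\hat d)\le2y$, and the sum over these classes is at most $2y/b$. ∎

### C. Proof of Lemma 3

Let $h=b^7/8$, and let $s_j$ be the current rate of seat $j$. Start with all offsets zero and repeat the following step.

Estimate every $s_j/\hat d_j$ to within $h$, by simulating slots conditioned on row $j$ being non-empty. If every estimate is at least $\sigma_j/\hat d_j+h$, return the offsets. Otherwise raise by $h$ the offset of one seat that fails this test. Reject if an offset exceeds $N$.

There are $O(N^2/h)$ steps. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability $1-\phi$. Returned offsets then meet the targets.

Given all rows and the other weights, seat $j$ is matched exactly when its row is non-empty and its weight exceeds a threshold. So one raise increases $s_j$ by at most $h\hat d_j$. Raising another offset cannot increase $s_j$. Consequently, every seat with a positive offset always satisfies $s_j<\sigma_j+3h\hat d_j$.

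Suppose that the targets are feasible and that an offset exceeds $N$. The sorted list of the offsets and $0$ then has a gap larger than $1$. The set $S$ of seats above the gap always outweighs all other seats, so $s(S)=\hat f(S)$. Lemma 1 gives $\hat f(S)\ge b^6\hat d(S)/2$. Hence
$$s(S)\ge\sigma(S)+b\hat f(S)\ge\sigma(S)+4h\hat d(S),$$
which contradicts the previous paragraph. ∎

## Appendix B: Proof of Lemma 4

We prove a slightly more general statement, which is also needed for Lemma 7.

**Claim.** Split a set $S$ of seats into the static bundles $S_1$ that are not singles, the privileged bundles $S_2$, and the remaining seats $S_3$. Suppose that $\hat d(S_2)\le3bK$. Suppose also that some $y\ge0$ is at most $1+2\gamma$ times the total arrival rate of the blocks that meet $S_3$, and satisfies
$$\sigma(S_3)\le(1-\beta)y,\qquad(1-b)y\le\hat d(S_3),\qquad y\le\hat f(S)+6bK. \tag{9}$$
Then $\sigma(S)\le(1-b)\hat f(S)$.

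*Proof.* Put $y_1=y+(1+2\gamma)\Lambda^+(S_1)$ and $x=y_1+\hat d(S_2)$. Since $1+\gamma\le(1-\beta)(1+2\gamma)$, we have $\sigma(S)\le(1-\beta)x$.

By (3), $y_1\le(1+2\gamma)(|\lambda|+b)\le K$. Also $y_1-6bK\le\hat f(S)+4b^4\hat d(S)$. Lemma 1 with $s=2b^2$ gives $y_1\le\hat f(S)+7bK$, and so $x\le\hat f(S)+10bK$.

Moreover $(1-b)x\le\hat d(S)$. A second use of Lemma 1, with the roles of $K$ and $\hat d(S)$ exchanged, gives $(1-\sqrt{10b})(1-b)x\le\hat f(S)$. The Claim follows because $\beta=b^{1/3}$. ∎

In Lemma 4, $S_2$ is empty and $S_3$ consists of singles. Take $y=(1+2\gamma)\lambda(S_3)$. Then $y\le f(S_3)\le\hat f(S)+3bK$, and the other hypotheses are immediate. The total $\hat d$ of the seats is at most $b^{-4}\sum_B\Lambda_B^+\le b^{-4}K$. ∎

## Appendix C: Proof of Lemma 5

Let $M_k$ be the number of queues of the block with at least $k$ packets, and let $U_k=\sum_{n\in g}(X_n-k)^+=\sum_{l>k}M_l$. A prime denotes a value after service and before arrivals. The longest queues take the first seats, so service reduces $U_k$ by at least $G(M_{k+1})$ in expectation. By (P1), $G$ is $d$-Lipschitz and at most $2\Lambda$. Put $\Delta=\omega\Lambda$.

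**Step 1: Levels above $H$.** By (P2) and concavity, $G(u)\ge(1+\gamma)\min\{\bar\lambda u,\Lambda\}$. Since $U_k$ starts at zero and stays non-negative,
$$\langle G(M_1)\rangle_T\le\Lambda,\qquad\langle G(M_{k+1})\rangle_T\le\langle\min\{\bar\lambda M_k,\Lambda\}\rangle_T\le\frac{\langle G(M_k)\rangle_T}{1+\gamma}.$$
Let $\Gamma=U_H\mathbf 1\{M_H<m_H\}$. If $M_H<m_H$ and $k>H$, then $G(M_k)\ge M_kz_H/m_H\ge\omega b^5d\,M_k$. Summing over $k>H$ gives
$$\langle\Gamma\rangle_T\le H^{O(1)}(1+\gamma)^{-H}\Lambda/d. \tag{10}$$

**Step 2: The mean of one slot.** In Steps 2 to 4, expectations are conditional on the state at the start of the slot. Define
$$e_k=U_k-\sum_{k<l\le H}m_l\quad(0\le k\le H),\qquad e'_k=U'_k-\sum_{k<l\le H}m_l+z_{k+1}\quad(0\le k<H).$$
Let $e^*=\max\{0,e_0,\dots,e_{H-1}\}$ and $e^{**}=\max\{e^*,\Gamma\}$. Since $m_{k+1}-M_{k+1}=e_{k+1}-e_k$,
$$Ee'_k\le e_k+G(m_{k+1})-G(M_{k+1})\le e_k+\min\{2\Lambda,\ d(e_{k+1}-e_k)^+\}.$$
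If $e_H>e_{H-1}$, then $e_H=\Gamma$. Hence $Ee'_k\le(1-d)e_k+d\,e^{**}$ for all $k<H$.

Let $\bar e_k$ be the expected value of $e_k$ at the end of the slot. For $1\le k<H$, arrivals add at most $\bar\lambda EM'_k$ to $U_k$ in expectation, and
$$M'_k=e'_{k-1}-e'_k+m_k-z_k+z_{k+1}.$$
So (P3) gives $\bar e_k\le(1-\bar\lambda)Ee'_k+\bar\lambda Ee'_{k-1}-\Delta$. For $k=0$, (P2) gives $\bar e_0\le Ee'_0-\Delta$. With $\alpha=1-(1-d)(1-\bar\lambda)\le2d$, we obtain for all $k<H$
$$\bar e_k\le(1-\alpha)e_k+\alpha e^{**}-\Delta,\qquad\bar e_k\le e^*+2\Lambda. \tag{11}$$

**Step 3: The variance of one slot.** Let $\varphi$ be a function of the service and arrival indicators that changes by at most one when one indicator is flipped. We use the Efron–Stein inequality in the form $\operatorname{Var}\varphi\le\sum_iE(\varphi-\varphi_i)^2$, where $\varphi_i$ is any function that does not depend on the $i$th independent input [17, Ch. 3].

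The inputs are the arrivals and, for each seat, its row and weight. For a seat, let $\varphi_i$ be the value when that seat is deleted. This differs from $\varphi$ only if the seat is matched, and then by at most $2$. For an arrival, let $\varphi_i$ be the value without it. At most $K$ seats are matched, so
$$\operatorname{Var}\varphi\le4K+|\lambda|\le5K. \tag{12}$$

**Step 4: Drift.** Put $\nu=\Delta/(20HK)$, $\kappa=\nu^{-1}\ln(H+1)$ and
$$L(e)=\nu^{-1}\ln\Big(1+\sum_{k<H}\exp(\nu e_k)\Big).$$
The hypotheses give $\kappa\le H^5b^{-19}$ and $\alpha\kappa\le\Delta/8$. The function $L$ is convex, increasing and $1$-Lipschitz in the maximum norm, and $e^*\le L\le e^*+\kappa$. Its second derivative in a direction $v$ is at most $\nu\|v\|_\infty^2$.

Let $\bar L$ be the expected value of $L$ at the end of the slot. By (12), applied to each $e_k$,
$$\bar L\le L(\bar e)+\tfrac{\nu}{2}\cdot5HK=L(\bar e)+\Delta/8 .$$
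By (12) applied to $L$, the drift of $L^2$ is at most $\bar L^2-L^2+5K$. We distinguish which of $e^*$, $\Delta$ and $\Gamma$ is largest.

*Case 1: $e^*$ is largest.* By (11) and convexity, $L(\bar e)\le L(e-\Delta\mathbf 1)+\alpha\kappa$. On the segment from $e-\Delta\mathbf 1$ to $e$ some coordinate is non-negative, so the derivative of $L$ along $\mathbf 1$ is at least $1/2$. Thus $\bar L\le L-\Delta/4$. As $L\ge\Delta$, we get $\bar L^2-L^2\le-\Delta L/4$.

*Case 2: $\Delta$ is largest.* Then $\bar e\le0$, and both $L$ and $\bar L$ are at most $\Delta+\kappa$. So $\bar L^2-L^2\le-\Delta L/4+2(\Delta+\kappa)^2$.

*Case 3: $\Gamma$ is largest.* By (11), both $L$ and $\bar L$ are at most $\Gamma+\kappa$, and $\bar L\le L+3\Lambda+\kappa$. So $\bar L^2-L^2\le-\Delta L/4+(\Gamma+\kappa)(7\Lambda+2\kappa)$.

In every case the drift of $L^2$ is at most $-\Delta L/4+4\Delta^2+H^{O(1)}K(\Gamma+1)$. Average over time, and use (10) and $\Delta\ge H^{-O(1)}K$. This gives
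$$\limsup_T\langle L\rangle_T\le O(\omega)\Lambda/d+H^{O(1)}.$$
The backlog of the block is $U_0=\sum_km_k+e_0\le\sum_km_k+L$. ∎

## Appendix D: Proofs of Lemmas 6 and 7

### A. Proof of Lemma 6

Monotonicity is clear. For concavity we follow the argument of [13]. Let $\mathcal P$ be the random collection of rows that defines $F$. Let $i$ and $j$ be fresh independent rows of the classes of $g$ and $g'$. Differentiating the Poisson probabilities gives
$$\partial_g\partial_{g'}F=E\big[\operatorname{rank}(\mathcal P+i+j)-\operatorname{rank}(\mathcal P+i)-\operatorname{rank}(\mathcal P+j)+\operatorname{rank}(\mathcal P)\big].$$
The bracket is $-1$ if $i$ and $j$ are parallel non-loops after $\mathcal P$ is contracted, and it is $0$ otherwise.

For fixed $\mathcal P$, this condition is a symmetric and transitive relation on the possible values of a row. Its indicator is therefore $\sum_{\mathcal C}\mathbf 1\{i\in\mathcal C\}\mathbf 1\{j\in\mathcal C\}$ for some disjoint families $\mathcal C$ of rows. So the Hessian has entries $-E\sum_{\mathcal C}P_g(\mathcal C)P_{g'}(\mathcal C)$, where $P_g$ is the law of a row of $g$. This matrix is negative semidefinite.

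Now let $u$ be integral. If $u_g\hat d_g\ge K/b$ for some $g$, then the first bound of Lemma 1 puts both $F$ and $\hat f$ in $[(1-e^{-1/b})K,K]$, and we are done.

Otherwise fix $g$ and write $d=\hat d_g$ and $x=u_gd\le K/b$. The numbers of non-empty rows in the two models are Binomial$(u_g,d)$ and Poisson$(x)$. Coupling term by term makes their expected absolute difference at most $xd$, and their variances bound it by $2\sqrt x$. Furthermore,
$$\min\{xd,2\sqrt x\}\le2x^{2/3}d^{1/3}\le2b^{12}K .$$
The non-empty rows have the same law in both models, and one row changes the rank by at most one. Summing over at most $b^{-8}$ groups finishes the proof. ∎

### B. Proof of Lemma 7

**Step 1: Averages of a good policy.** Take $\pi$ with $J(\pi)\le(1+\delta)J^*$. The backlog has bounded increments and a finite average, so $E|X(T)|/T\to0$. Pass to a sequence of horizons along which the averages below converge.

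For a large group $g$, let $J_g$ be its limiting average backlog. With the notation of Appendix C, let $a_k=\lim\langle M_k\rangle_T$. Let $Z_k$ be the limiting rate of departures from queues of $g$ that hold at least $k$ packets. Then
$$\sum_{k\le H}a_k\le J_g,\qquad\sum_gJ_g\le(1+\delta)J^*-\ell(\text{slow}). \tag{13}$$
Label $g$ static if $J_g\ge b^{-5}\Lambda/d$. Its price is then at most $J_g$. Call the other large groups *active*. In an active group, $a_k\le\min\{|g|,b^{-5}\Lambda/d\}$.

The limiting average of $M'_k$ is $a_k-Z_k+Z_{k+1}\le a_k$. Balancing the increments of $U_k$ and using (4), we get $Z_1=\Lambda$ and $Z_{k+1}\ge(\bar\lambda-b^6d)(a_k-Z_k+Z_{k+1})$. Also $(\bar\lambda-b^6d)|g|\le\Lambda$, and a departure requires a link. Thus, in an active group,
$$(1-\bar\lambda)Z_{k+1}+\bar\lambda Z_k\ge\bar\lambda a_k-b\Lambda,\qquad\bar\lambda a_1\le(1+b)\Lambda,\qquad Z_k\le\frac{d\,a_k}{1-b}. \tag{14}$$

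**Step 2: Creating slack.** Put $w_k=(1+(k-1)\varepsilon/9)^{-2}$. Then $w_k\ge H^{-2}$ for $k\le H$, $w_k\le(1+\varepsilon/4)w_{k+1}$, and $\sum_kw_k\le10/\varepsilon$. For an active group define
$$\tilde a_k=\frac{w_k\Lambda}{\max\{\bar\lambda,rd\}},\qquad\tilde Z_k=(1+\varepsilon/2)w_k\Lambda,$$
$$m_k^\circ=(1-\mu)a_k+\mu\tilde a_k,\qquad z_k^\circ=(1-\mu)Z_k+\mu\tilde Z_k .$$
We have $\tilde a_k\le\min\{|g|,b^{-5}\Lambda/d\}$, $\tilde Z_k\le d\tilde a_k$ and $\tilde Z_k\ge\tilde Z_{k+1}\ge\bar\lambda\tilde a_k+\varepsilon w_{k+1}\Lambda/4$. Together with (14), this gives
$$\mu H^{-2}\Lambda\le z^\circ_k\le z^\circ_1=(1+2\gamma)\Lambda,\qquad\bar\lambda m_1^\circ\le(1+b)\Lambda,\qquad z_k^\circ\le\frac{d\,m_k^\circ}{1-b},$$
$$(1-\bar\lambda)z^\circ_{k+1}+\bar\lambda z^\circ_k\ge\bar\lambda m_k^\circ+(\gamma H^{-2}-b)\Lambda .$$

Round $m^\circ_k$ down to a multiple $m_k$ of $b\Lambda/d$. Round $(1-\beta)z_k^\circ-b\Lambda$ down to a multiple $z_k$ of $b\Lambda$. Define $G^\circ$ from $(m^\circ_k,z^\circ_k)$ as $G$ is defined from $(m_k,z_k)$.

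The function $(1-\beta)G^\circ$ is $d$-Lipschitz, so $z_k\le(1-\beta)G^\circ(m_k)\le d\,m_k$ and $G\le(1-\beta)G^\circ$. Also $z_k\ge z_k^\circ-O(\beta)\Lambda$. Since $\beta$ and $\omega$ are much smaller than $\gamma H^{-2}$, conditions (P1) to (P3) hold.

Finally, $\sum_km_k\le J_g+10\delta\Lambda/d$. By (13), the resulting plan has the required price.

**Step 3: Joint capacity constraints.** Fix a set $S_0$ of static singles. For each active group choose a level $k_g\in\{0,\dots,H\}$, where level $0$ means that all quantities of the group are replaced by zero. Below, $a$, $Z$, $\tilde a$, and so on denote the vectors of values at the chosen levels, indexed by the active groups.

Under $\pi$, consider $S_0$ together with the queues of each $g$ with $k_g\ge1$ that hold at least $k_g$ packets. This set is determined before the links are drawn. By Lemmas 2 and 6, its conditional expected number of departures is at most $F(S_0,(M_{k_g})_g)+4bK$. Averaging over time and applying Jensen's inequality gives
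$$\lambda(S_0)+|Z|\le F(S_0,a)+4bK. \tag{15}$$

Next let $S'$ consist of $S_0$ and any $\lfloor\tilde a_g\rfloor$ queues of each active group $g$. Put
$$v=(1+\varepsilon/2)\Big(\lambda(S_0)+\sum_g\lfloor\tilde a_g\rfloor\max\{\bar\lambda_g,r\hat d_g\}\Big).$$
The expression in parentheses is at most $|\lambda|$. By (4), it is also at most $\lambda(S')+r\,d(S')$. The load condition then shows that $v/(1-\varepsilon/2)$ is at most $K$ and at most $f(S')+2r\,d(S')$. Lemma 1 with $s=\varepsilon/2$ gives $v\le f(S')$. The floors change $v$ by at most $\sum_g\hat d_g\le bK$. Hence, by Lemmas 2 and 6,
$$(1+\varepsilon/2)\lambda(S_0)+|\tilde Z|\le F(S_0,\tilde a)+5bK. \tag{16}$$

Combine (15) and (16) with weights $1-\mu$ and $\mu$. By concavity,
$$(1+2\gamma)\lambda(S_0)+|z^\circ|\le F(S_0,m^\circ)+5bK$$
for every choice of levels. For any $u_g\ge0$, the value $G_g^\circ(u_g)$ is the mean of $z^\circ_{k_g}$ for some random level $k_g$ with $Em^\circ_{k_g}\le u_g$. Using Jensen's inequality and Lemma 6 once more, we find for integer $u$
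$$y:=(1+2\gamma)\lambda(S_0)+\sum_gG_g^\circ(u_g)\le\hat f(S_0,u)+6bK. \tag{17}$$

**Step 4: Feasibility.** Let $S$ be a set of seats. Let $S_0$ be its static singles, and let $u_g$ be its number of seats in the active group $g$. By concavity, these $u_g$ seats have total target at most $G_g(u_g)\le(1-\beta)G_g^\circ(u_g)$. We also have $G^\circ_g(u_g)\le(1+2\gamma)\Lambda_g$ and $(1-b)G^\circ_g(u_g)\le\hat d_gu_g$. By (3), the privileged bundles have total $\hat d$ at most $3bK$.

The number $y$ in (17) therefore satisfies the hypotheses of the Claim in Appendix B, and $\sigma(S)\le(1-b)\hat f(S)$. The total $\hat d$ of the active, static and privileged seats is at most $(b^{-5}+b)K+b^{-4}K+3bK\le b^{-6}K$. ∎

## Appendix E: Proofs of Lemmas 8 and 9

All vectors in this appendix refer to the frequent queues. We use $|\lambda|\le R_0$ and $\sum_n\lambda_n/\hat d_n\le2R_0$. Optimal costs are non-decreasing in the initial state, because a system with fewer packets can imitate one with more.

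### A. Proof of Lemma 8

Here $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and $\delta$. For $0<\alpha<1$, let $V(x)$ be the optimal $\alpha$-discounted backlog from state $x$ without blocking. It is monotone, grows at most linearly, and satisfies the Bellman equation. We first show that
$$EV(x+A)\le V(x)+C(1+|x|), \tag{18}$$
where $A$ is the arrival vector of one slot.

**Step 1: An auxiliary chain.** Run the static policy without blocking. At the end of each slot, with probability $\gamma/2$, add an independent copy $A'$ of the arrival vector. The rate $s_B$ of bundle $B$ exceeds its mean arrivals by at least $\gamma b^4\hat d_B/2$. By (1), this chain has a stationary version $Y$ with $E|Y|\le C_0$, where $C_0$ depends only on $\varepsilon$ and $\delta$.

We claim that $P(Y=0)\ge c$. Put $\tau_B=\lceil2C_0/s_B\rceil$. Let $\mathcal A$ be the event that, for every $B$, neither $A$ nor $A'$ has a packet for $B$ during the last $\tau_B$ slots. Since $1-\lambda_n\ge e^{-\lambda_n/\varepsilon}$ and $\sum_B\Lambda_B\tau_B\le C$, we have $P(\mathcal A)\ge c$.

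The content of $B$ at the start of its window depends only on its own earlier arrivals and service indicators. It is therefore independent of $\mathcal A$ and of the number $I_B\sim\text{Binomial}(\tau_B,s_B)$ of services offered in the window. By Markov's inequality,
$$P(Y(B)>0\mid\mathcal A)\le EY(B)\cdot E\frac1{1+I_B}\le\frac{EY(B)}{2C_0}.$$
Summing over $B$ gives $P(Y=0\mid\mathcal A)\ge1/2$, which proves the claim.

**Step 2: Proof of (18).** Let $Y^-$ be the stationary state just before the extra batch. The departures chosen for $Y$ are also admissible in state $x+Y$. The Bellman equation and stationarity give
$$EV(x+Y)\le|x|+C_0+EV(x+Y^-).$$
On the other hand, monotonicity gives
$$EV(x+Y)-EV(x+Y^-)\ge\frac\gamma2\,P(Y^-=0)\,\big(EV(x+A)-V(x)\big).$$
Since $P(Y^-=0)\ge P(Y=0)\ge c$, we obtain (18).

**Step 3: Blocking.** In unblocked slots, use the action that is optimal for $V$. From state $x$, the next state $X^+$ satisfies
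$$\alpha EV(X^+)\le(1-q)\big(V(x)-|x|\big)+q\big(V(x)+C(1+|x|)\big).$$
Summing with discount factors, and enlarging $C$, we get
$$(1-Cq)\sum_t\alpha^tE|X(t)|\le V(0)+\frac{Cq}{1-\alpha}.$$
By monotonicity, any $T$ consecutive slots cost at least $V_T$ in expectation. So the sum on the left is at least $V_T\alpha^T/(1-\alpha^T)$.

Multiply by $1-\alpha$ and let $\alpha\uparrow1$. The upper Abel mean of a non-negative sequence is at most its upper Cesàro mean, so $\limsup(1-\alpha)V(0)\le J_F$. For $Cq\le1/2$ we conclude that $V_T/T\le(J_F+Cq)/(1-Cq)$. The static policy gives $J_F\le C$, and the lemma follows. ∎

### B. Proof of Lemma 9

Now $\eta$ is fixed, and constants may depend on it.

**Step 1: Emptying the system.** Consider the static policy under blocking. Each bundle has rate at least $(1+\gamma/2)\Lambda^+_B$, and $\Lambda_B^+\ge b^4\eta$. By (3), there are at most $C$ bundles. The function $\Phi(x)=\sum_Bx(B)^2$ is therefore comparable to $|x|^2$, and its drift is at most $-c|x|+C$. Hence, from state $x$,
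$$E\Big[\sum_{s<t}|X(s)|+|X(t)|^2\Big]\le C(|x|^2+t). \tag{19}$$
The drift is at most $-c|x|/2$ outside a set $\{|x|\le C\}$. From that set the system empties within $C$ slots with probability at least $c$, since a slot has no arrivals with probability at least $e^{-R_0/\varepsilon}$. So the expected number of visits to the set before emptying is bounded. It follows that the expected cost of reaching the empty state from $x$ is at most $W(x):=C_1(1+|x|^2)$, for a constant $C_1$.

**Step 2: A frame with a terminal cost.** We claim that, for a sufficiently large constant $T$, some policy starting empty satisfies
$$E\Big[\sum_{t<T}|X(t)|+W(X(T))\Big]\le T(J_F+2\delta^2). \tag{20}$$

Take a policy attaining $V_T\le T(J_F+\delta^2)$, and let $X^*=\max_{t\le T}|X(t)|$. Summing the upward increments of $|X|^2$ gives
$$E(X^*)^2\le\sum_{t<T}E\big[2|X(t)||A(t+1)|+|A(t+1)|^2\big]\le CT .$$
Hence $\sum_MM^2P(X^*\ge M)\le CT$, where $M$ runs over the powers of two. Some such $M\in[T^{1/2},T^{3/4}]$ therefore satisfies
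$$M^2P(X^*\ge M)\le CT/\log T,\qquad\text{and so}\qquad P(X^*\ge M)\le C/\log T .$$
There is also a time $t_0\in[T-T^{7/8},T)$ with $E|X(t_0)|\le CT^{1/8}$.

Let $\tau$ be the smaller of $t_0$ and the first time at which $|X|\ge M$. Switch to the static policy at time $\tau$. Since $E|A|^4\le C$, we have $E\max_{t\le T}|A(t)|^2\le C\sqrt T$. Thus
$$E|X(\tau)|^2\le M\,E|X(t_0)|+2M^2P(X^*\ge M)+C\sqrt T\le CT/\log T,$$
and $E(T-\tau)\le T^{7/8}+CT/\log T$. By (19), the cost from time $\tau$ on, including $W$, is at most $CT/\log T$. This proves (20).

**Step 3: Computation.** Take $T\ge\delta^{-2}$. The number $S$ of arrivals in $T$ slots has a bounded third moment. So there is a constant $M'$ with
$$E\big[(TS+C_1(1+S^2))\mathbf 1\{S>M'\}\big]\le1 .$$
Minimize the left side of (20) by dynamic programming, but stop with no further charge as soon as $|X|>M'$. This can only lower the minimum.

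There are at most $(N+1)^{M'}$ states, and at most as many relevant arrival vectors. The matchable sets of non-empty queues depend only on how many servers have each of at most $2^{M'}$ link patterns to those queues. This gives at most $(K+1)^{2^{M'}}$ cases, with multinomial probabilities. The dynamic program therefore takes polynomial time.

The policy works in cycles that start empty. It follows the dynamic program for $T$ slots, idling for the rest of the frame if $|X|$ exceeds $M'$. It then runs the static policy until the system is empty. A cycle lasts at least $T$ slots, has finite mean length, and has expected cost at most $T(J_F+2\delta^2)+1$. By the renewal reward theorem, the average backlog is at most $J_F+3\delta^2$. ∎
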